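\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Energy cost for target control of sparse networks\\ with fixed weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rank condition decides whether given driver nodes can steer given target nodes, but the energy needed may grow exponentially with the network size $n$.
Here we prove that a small fraction of additional drivers closes this gap.
If the weights come from a fixed finite set of real numbers and the average degree is bounded, then every controllable target set can be steered, after at most $\eps n$ drivers are added, in a time and at an energy that do not depend on $n$.
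The network may be directed, have hubs and be uncontrollable as a whole, and its weights need not be random or generic.
Neither assumption can be removed.
For bounded degree and bounded integer weights, up to a common scale and a common self-loop, we also find the growth rate of the energy.
If the dynamics is uniformly contracting, the least energy with which $m$ drivers steer $p\ge m$ targets, both optimally placed, is exponential in $p/m$, provided that $p$ stays a fixed fraction below the largest number that $m$ drivers can control.
Near that number the law can fail.
For such networks that are controllable from one node, the logarithm of the least energy with $m$ drivers and $b$ nodes left out is at most of order $n^2/(m(m+b))$, and unweighted trees attain this order whenever $m+b$ is at most a small fraction of $n$.
\end{abstract}

\section{Introduction}

Two questions run through the study of network control.
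The first is how many driver nodes make a network, or a chosen set of target nodes, controllable \cite{Lin,Liu,Yuan,Gao}.
The second is how much energy the control takes.
Their answers can be far apart, since a driver set that passes the rank test may be useless in practice \cite{Sun}.
Yan et al.\ predicted, and observed numerically, that steering all $n$ nodes from $m$ drivers takes an energy exponential in $n/m$ \cite{Yan}.
Klickstein et al.\ found a similar exponential dependence on the number of targets \cite{Klickstein}.
Duan et al.\ allowed the rest of the network to be uncontrollable, and described how the energy for target control of a given undirected network scales with the control time \cite{Duan}.
They also gave a ten-node example in which leaving out one node saves orders of magnitude.

As functions of the network size, the general rigorous estimates are lower bounds on the energy \cite{Pasqualetti,OlshevskyCap}.
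Size-independent upper bounds are known for special networks, for example those that can be cut into small controllable clusters whose boundary nodes are all driven \cite{Pasqualetti}; see \cite{Survey} for a recent survey.
Greedy algorithms approximate the smallest driver set that meets an energy budget, but do not say how large that set is \cite{Tzoumas}.
The trade-off between drivers and control time has been studied for generic weights \cite{Pequito,Index}.
Adjacency matrices and Laplacians of unweighted graphs are not generic, however, and their controllability can be destroyed by symmetries and other coincidences \cite{Rahmani,Yuan}.
These works leave open whether exact target controllability can always be turned into control at a bounded cost, and how much energy can be saved by leaving nodes out.

Here we answer the first of these questions for all networks of bounded average degree whose weights come from a fixed finite set.
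An arbitrarily small fraction of additional drivers makes both the time and the energy independent of the size.
For bounded degree and integer weights we prove the exponential law for optimally placed drivers and targets, in the range where a fixed fraction of the controllable nodes is left out.
We then determine, up to constant factors in the exponent, the worst-case energy as a function of the number of nodes left out.
In particular, full control of an unweighted tree can take an energy exponential in $(n/m)^2$, while control of $99\%$ of the same tree takes an energy exponential in $n/m$.

\section{Results}

We study the dynamics
\begin{equation}\label{sys}
x(\tau+1)=Ax(\tau)+B_Du(\tau),\qquad y(\tau)=B_S^\top x(\tau),\qquad x(0)=0 .
\end{equation}
The entry $a_{uv}$ of $A\in\R^{n\times n}$ is the weight of the link from node $v$ to node $u$.
The set $D$ consists of the drivers and the nonempty set $S$ of the targets.
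The matrix $B_D$ has the unit vectors $e_v$, $v\in D$, as its columns, so each input acts on one node, as in \cite{Duan}.
We do not assume that $A$ is symmetric.
Norms are Euclidean norms and the corresponding operator norms.

Let $V_T(D)$ be the column space of
\[
\mathcal C_T(D)=[B_D,\ AB_D,\ \dots,\ A^{T-1}B_D],
\]
and let $V_\infty(D)=V_n(D)$ be the controllable space.
We say that $D$ \emph{controls $S$ in $T$ steps} if $B_S^\top\mathcal C_T(D)$ has rank $|S|$, and that $D$ \emph{controls} $S$ if this holds for some $T$.
The output Gramian is
\[
W=B_S^\top\mathcal C_T(D)\,\mathcal C_T(D)^\top B_S .
\]
When $W$ is nonsingular, the least value of $\sum_{\tau<T}\|u(\tau)\|^2$ that achieves $y(T)=y_f$ is $y_f^\top W^{-1}y_f$.
Its maximum over unit vectors $y_f$ is
\[
E_T(D,S)=1/\lambda_{\min}(W),
\]
which we take to be infinite when $W$ is singular.
This is the upper bound of the minimum energy in the terminology of \cite{Duan}.

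We first consider arbitrary real weights.
Fix real numbers $w_1,\dots,w_k$ and $d\ge1$, and let
\begin{equation}\label{sparse}
A=\sum_{j=1}^k w_jG_j,\qquad G_j\in\Z^{n\times n},\qquad \sum_{j}\sum_{u,v}|G_j(u,v)|\le dn .
\end{equation}
This covers every network with at most $dn$ links whose weights lie in $\{w_1,\dots,w_k\}$.
With suitable $k$ and $d$ it also covers their Laplacians, and self-loops of the form $a-\sum_{v\ne u}a_{uv}$.
The maximum degree is not restricted.

\begin{theorem}\label{main}
For all $w_1,\dots,w_k\in\R$, $d\ge1$ and $0<\eps<1$ there are finite constants $T$ and $E$ with the following property.
Let $n$ be arbitrary, let $A$ satisfy \eqref{sparse}, and suppose that $D$ controls $S$.
Then there is a set $D'\supseteq D$ with
\[
|D'\setminus D|\le\eps n\qquad\text{and}\qquad E_T(D',S)\le E .
\]
\end{theorem}

Thus the number of drivers required by the rank condition, and the number required under a large fixed budget of time and energy, differ by an arbitrarily small fraction of $n$.
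The theorem includes full control, where $S$ contains every node.

Both assumptions are needed.
To see this, let all links run from the drivers to a disjoint set of targets, with a nonsingular weight matrix $M$.
If a set $R$ of targets is also driven, then $W=MM^\top+\Pi_R$ for every $T\ge2$, where $\Pi_R$ is the coordinate projection onto $R$.
Let $\eps<1/4$.

First take $n/4$ disjoint copies of $M=\left(\begin{smallmatrix}w&w\\ w&w'\end{smallmatrix}\right)$, with $w\ne0$ and $w'\ne w$.
Some copy receives no new driver, and the vector $(1,-1)^\top$ shows that the energy is at least $2/(w-w')^2$.
So the finite set of weights cannot be replaced by any bounded infinite set.

Next take $M=\left(\begin{smallmatrix}I&H\\0&I\end{smallmatrix}\right)$, where $H$ is a Hadamard matrix of order $n/4$.
All weights are $\pm1$, but the network is dense.
The vectors $y=(y_1,-H^\top y_1)$ form a space of dimension $n/4$ and satisfy $\|y\|^2=(1+n/4)\|M^\top y\|^2$.
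A nonzero one vanishes on $R$, so the energy exceeds $n/4$.

There is also no rate in Theorem~\ref{main} that is valid for all real weights.
For positive integers $i$ and $j$, a network with $i+j$ nodes and one link of weight $iw-j$ satisfies \eqref{sparse} with $w_1=1$, $w_2=w$ and $d=1$.
If $\eps<1/(i+j)$, no driver can be added, and control along this link costs $(iw-j)^{-2}$.
For a suitable irrational $w$ this exceeds any prescribed function of $i+j$ infinitely often.

To obtain rates we therefore turn to the class
\begin{equation}\label{integer}
A=\alpha I+\beta G,\qquad \beta\ne0,\qquad G\in\Z^{n\times n},\qquad
\sum_u|G(u,v)|\le\Delta,\quad \sum_u|G(v,u)|\le\Delta\ \ \text{for all }v,
\end{equation}
where $\alpha,\beta$ are real and $\Delta$ is a positive integer.
It contains the adjacency and consensus dynamics of all unweighted graphs of bounded degree.
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $\alpha$, $\beta$ and $\Delta$.
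Define
\[
r(m)=\max_{|D|\le m}\dim V_\infty(D),\qquad
\E(m,p)=\inf\{E_T(D,S):\ |D|\le m,\ |S|=p,\ T\ge1\}.
\]
The optimal energy $\E(m,p)$ is finite exactly when $p\le r(m)$.

\begin{theorem}\label{law}
Let $A$ satisfy \eqref{integer}, let $0<\delta<1$, and let $1\le m\le p\le(1-\delta)r(m)$.
There are a set $D$ of at most $m$ drivers, a set $S$ of $p$ targets and a time $T\le Cp/(\delta m)$ such that
\[
E_T(D,S)\le\exp\Big(\frac{C}{\delta^2}\,\frac pm\Big).
\]
If moreover $\|A\|\le\rho$ with $0<\rho<1$, then
\begin{equation}\label{twosided}
(1-\rho^2)\,\rho^{\,2-2p/m}\ \le\ \E(m,p)\ \le\ \exp\Big(\frac{C}{\delta^2}\,\frac pm\Big).
\end{equation}
\end{theorem}

No driver is added here, and $n$ does not appear in the bounds.
For fixed $\delta$ and $\rho$, the number of targets per driver determines the order of the exponent in every network of the class.
The lower bound in \eqref{twosided} follows by the argument of Pasqualetti et al.\ \cite{Pasqualetti}; the new part is the upper bound.
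Applied to a path, which is controllable from one end, the lower bound also shows that $\eps n$ cannot be replaced by $o(n)$ in Theorem~\ref{main}.

The next theorem treats prescribed drivers and targets, and covers the range in which few or no nodes are left out.

\begin{theorem}\label{saving}
\textup{(a)} Let $A$ satisfy \eqref{integer}, and suppose that $D$ controls a set $S$ of $p$ targets.
Let $a,b\ge0$ be integers with $a+b<p$.
One can add at most $a$ drivers and remove $b$ targets so that the resulting sets $D'$ and $S'$ satisfy
\[
\log E_T(D',S')\le C\,\frac{np}{(a+1)(a+b+1)}\qquad\text{for some }T\le\frac{Cn}{a+1}.
\]
In particular, if one node controls the entire network, then for $m\ge1$ and $m+b\le n$,
\begin{equation}\label{upper}
\log\E(m,n-b)\le C\,\frac{n^2}{m(m+b)} .
\end{equation}

\textup{(b)} Let $\beta\ne0$ and $|\alpha|+3|\beta|<1$.
There is $c>0$ such that, for all integers $n$, $m\ge1$ and $b\ge0$ with $m+b\le cn$, some unweighted undirected tree with $n$ nodes and maximum degree three has the following property.
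If $G$ is its adjacency matrix and $A=\alpha I+\beta G$, then one node controls the entire network, and
\begin{equation}\label{lower}
\log\E(m,n-b)\ge c\,\frac{n^2}{m(m+b)} .
\end{equation}
\end{theorem}

The bound \eqref{lower} holds for every placement of the drivers, every choice of the targets and every control time.
Table~\ref{tab} lists the main cases.
With one driver, the tree constructed for $b=0$ needs energy at least $e^{cn^2}$ for full control.
By \eqref{upper}, leaving out a suitable one per cent of its nodes lowers this to at most $e^{Cn}$.
So the exponential law is not a worst-case bound for full control, and the saving illustrated in \cite{Duan} can change the order of the exponent.

\begin{table}[ht]
\centering
\caption{Order of the largest value of $\log\E(m,n-b)$ among the networks \eqref{integer} that are controllable from one node. Here $\Delta\ge3$, $|\alpha|+3|\beta|<1$ and $m+b\le cn$.}\label{tab}
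\medskip
\begin{tabular}{l|c|c}
\toprule
Nodes left out & $1$ driver node & $m$ driver nodes\\
\midrule
$b=0$ (full control) & $n^2$ & $(n/m)^2$\\
$b\ge m$ & $n^2/b$ & $n^2/(mb)$\\
$b=\delta n\ge m$ & $n/\delta$ & $n/(\delta m)$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds are proved in three steps.
Section~\ref{time} shows that, after a few drivers are added, the whole controllable space is reached in a bounded time.
Section~\ref{count} shows that the Gramian at such a time has few small eigenvalues.
Section~\ref{nodes} removes these eigenvalues by driving or dropping a comparable number of targets.
The steps are combined in Section~\ref{scaling}, where the trees are also constructed.
Section~\ref{cont} carries the upper bounds on the energy in Theorems~\ref{law} and \ref{saving} over to continuous time, the setting of \cite{Yan,Klickstein}.
It does the same for \eqref{lower} when $\alpha+3|\beta|<0$.

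\section*{Discussion}

For sparse networks with finitely many weights, the rank condition gives the right fraction of drivers even when time and energy are limited, provided that the budgets are large constants.
A driver set that passes the rank test may still be very expensive to use, but a small addition repairs it.
With bounded degree and integer weights, any cost beyond the exponential law is removed by leaving out a small fraction of the targets.

The constants are not optimized, and our proof of Theorem~\ref{main} gives no explicit value of $E$.
The added drivers and the omitted targets are selected using the whole matrix $A$; we make no claim about random choices.
It would be useful to know the best dependence on $\eps$ for unweighted scale-free networks, which satisfy \eqref{sparse} when their average degree is bounded but do not satisfy \eqref{integer} with a fixed $\Delta$.
Temporal networks need a different argument, because our bound on the control time uses polynomials in a single matrix.

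\appendix

\section{Control time}\label{time}

\subsection{Networks of bounded degree}

Let $L$ be a positive integer.
Call a driver set $D$ \emph{$L$-saturated} if
\[
\dim V_L(D\cup\{v\})<\dim V_L(D)+L\qquad\text{for every node }v .
\]
Any set can be made $L$-saturated by repeatedly adding a node that violates this inequality, a finite-time version of the greedy rule in \cite{OlshevskyMin}.
If $j$ nodes are added and $D_1$ is the final set, then
\begin{equation}\label{greedy}
jL\le\dim V_L(D_1)\le n .
\end{equation}

\begin{lemma}\label{index}
Suppose that each column of $A$ has at most $\Delta$ nonzero entries off the diagonal.
If $D$ is $L$-saturated, then $V_\infty(D)=V_T(D)$ for $T=(\Delta+1)L$.
\end{lemma}

\begin{proof}
For a polynomial vector $g\in\R[z]^D$ with components $g^{(u)}$, put $\Gamma(g)=\sum_{u\in D}g^{(u)}(A)e_u$.
Then $\Gamma(fg)=f(A)\Gamma(g)$ for every polynomial $f$.
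By saturation, $e_v,\dots,A^{L-1}e_v$ are linearly dependent modulo $V_L(D)$.
So for each node $v$ there are $0\ne f_v\in\R[z]$ and $g_v\in\R[z]^D$, both of degree less than $L$, with
\[
f_v(A)e_v=\Gamma(g_v).
\]
For $v\in D$ we take $f_v=1$ and let $g_v$ be the unit vector of index $v$.

Let $N(v)=\{v\}\cup\{u:a_{uv}\ne0\}$ and $q_v=\prod_{u\in N(v)}f_u$, and define
\[
h_v=q_v\Big(z\,\frac{g_v}{f_v}-\sum_{u\in N(v)}a_{uv}\frac{g_u}{f_u}\Big).
\]
This is a polynomial vector of degree at most $1+(\Delta+1)(L-1)\le T$, and
\[
\Gamma(h_v)=q_v(A)\Big(Ae_v-\sum_ua_{uv}e_u\Big)=0 .
\]
Let $\Phi$ be the $|D|\times n$ matrix with columns $g_v/f_v$.
It contains an identity matrix, so it has rank $|D|$ over $\R(z)$.
The vectors $h_v/q_v$ are the columns of $\Phi\,(zI-A)$, and $zI-A$ is invertible over $\R(z)$.
Hence $\ker\Gamma$ contains $|D|$ vectors of degree at most $T$ that are independent over $\R(z)$.

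As in the theory of minimal bases \cite{Forney}, choose such a family with the smallest sum of degrees.
Its leading coefficient vectors are independent over $\R$.
Otherwise, take a member of largest degree in a linear relation among them.
Its leading term can be cancelled using the other members multiplied by powers of $z$, which lowers the sum of degrees and preserves independence.

If a member $h$ has leading coefficient $\xi\in\R^D$, then $\Gamma(z^{T-\deg h}h)=0$ gives $A^TB_D\xi\in V_T(D)$.
These vectors $\xi$ span $\R^D$.
Therefore $V_T(D)$ is invariant under $A$ and equals $V_\infty(D)$.
\end{proof}

\subsection{Networks with hubs}

To allow hubs we need a finiteness statement of Northcott type.

\begin{lemma}\label{finite}
Fix $w_1,\dots,w_k$, $s$ and $L$, and let $\K=\Q(w_1,\dots,w_k)$.
Only finitely many complex numbers of degree at most $L$ over $\K$ are eigenvalues of matrices $\sum_jw_jG_j$, of any size, with integer $G_j$ and $\|G_j\|\le s$.
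\end{lemma}

\begin{proof}
Let $\theta=(\theta_1,\dots,\theta_t)$ be a transcendence basis of $\K$ over $\Q$, possibly empty.
Let the entries of $\xi\in\R^g$ be a basis of $\K$ over $\Q(\theta)$.
There are a nonzero $q\in\Z[x_1,\dots,x_t]$ and $g\times g$ matrices $M_j$ over this ring with $M_j(\theta)\xi=q(\theta)w_j\xi$.
Put $\widehat A(x)=\sum_jG_j\otimes M_j(x)$.
If $y$ is an eigenvector of $\sum_jw_jG_j$ with eigenvalue $\lambda$, then $y\otimes\xi$ is an eigenvector of $\widehat A(\theta)$ with eigenvalue $q(\theta)\lambda$.

Suppose that $\lambda$ has degree at most $L$ over $\K$.
The minimal polynomial of $q(\theta)\lambda$ over $\Q(\theta)$ has degree at most $gL$.
By Gauss's lemma it equals $f(\theta,z)$, where $f\in\Z[x][z]$ is monic in $z$ and divides $\det(zI-\widehat A(x))$.
For every $x\in\mathbb C^t$ the roots of $f(x,\cdot)$ have modulus at most $s\sum_j\|M_j(x)\|$.
The coefficients of $f$ are therefore integer polynomials in $x$, bounded on $\mathbb C^t$ by one fixed polynomial in $\|x\|$.
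Cauchy's estimates bound their degrees and their coefficients.
So there are finitely many possibilities for $f$, and hence for $\lambda$.
\end{proof}

For a network \eqref{sparse}, let $H(s)$ be the set of nodes $v$ with
\[
\sum_j\sum_u\big(|G_j(u,v)|+|G_j(v,u)|\big)>s .
\]
Then $|H(s)|\le2dn/s$.
Let $A_s$ be obtained by setting the rows and columns indexed by $H(s)$ to zero in every $G_j$.
The truncated matrices $G_j$ have absolute row and column sums at most $s$, and hence norm at most $s$.
Each column of $A_s$ has at most $s$ nonzero entries.
If $\Pi$ is the coordinate projection onto $H(s)$, then
\begin{equation}\label{trunc}
A-A_s=\Pi A+(I-\Pi)A\Pi .
\end{equation}

\begin{lemma}\label{hubs}
There is a time $T$, depending only on $w_1,\dots,w_k$, $d$ and $\eps$, with the following property.
In a network \eqref{sparse}, every set $D$ is contained in a set $D_1$ with $|D_1\setminus D|\le2\eps n/3$ and $V_\infty(D_1)=V_T(D_1)$.
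\end{lemma}

\begin{proof}
Put $s=\lceil6d/\eps\rceil$ and $L=\lceil3/\eps\rceil$.
Enlarge $D\cup H(s)$ to a set $D_1$ that is $L$-saturated for the matrix $A_s$.
By \eqref{greedy}, $|D_1\setminus D|\le2\eps n/3$.
Let $Z$ be the controllable space of $(A_s,B_{D_1})$.
By Lemma~\ref{index}, the system with matrix $A_s$ reaches $Z$ in $(s+1)L$ steps.

For each node $v$, let $f_v$ be the monic polynomial of least degree with $f_v(A_s)e_v\in Z$.
Saturation gives $\deg f_v<L$.
Since $Z$ is invariant under $A_s$, the polynomial $f_v$ divides the characteristic polynomial of $A_s$.
Its coefficients lie in $\K=\Q(w_1,\dots,w_k)$, because $A_s$ and a spanning set of $Z$ have entries in $\K$.
By Lemma~\ref{finite}, all $f_v$ belong to a finite list that depends only on the $w_j$, $s$ and $L$.
Let $q$ be $z$ times the product of this list, and put $N=\deg q$.
Then $q(A_s)\R^n\subseteq Z$.

Write $V_t=V_t(D_1)$ for the spaces of the original matrix $A$.
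Since $H(s)\subseteq D_1$, \eqref{trunc} shows that the range of $A-A_s$ lies in $V_2$.
Thus $A_sV_t\subseteq V_{t+1}$ for $t\ge1$, and
\[
V^*:=Z+\sum_{i<N}A_s^iV_2\ \subseteq\ V_T\qquad\text{for }T=\max\{(s+1)L,\,N+1\}.
\]
The space $V^*$ is invariant under $A_s$ because $q(A_s)\R^n\subseteq Z$.
It contains $V_2$, so it is also invariant under $A$.
Hence $V_\infty\subseteq V^*\subseteq V_T$.
\end{proof}

\section{Small eigenvalues of the Gramian}

\subsection{Counting small singular values}\label{count}

\begin{proposition}\label{few}
For all $w_1,\dots,w_k\in\R$ and $s,\gamma>0$ there is $\eta>0$ with the following property.
If $G_1,\dots,G_k$ are integer $n\times n$ matrices of norm at most $s$, for any $n$, then $\sum_jw_jG_j$ has at most $\gamma n$ singular values in the interval $(0,\eta)$.
\end{proposition}

For rational $w_j$ this is L\"uck's determinant argument \cite{Luck}.
For matrices that come from a sofic approximation of a group, the case of arbitrary coefficients is due to Jaikin-Zapirain \cite{Jaikin}.
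Our networks have no group structure, so we give a direct proof.
We follow his plan of enlarging the field step by step and excluding transcendental eigenvalues through the dimension of a centralizer.

\begin{proof}
Call a field $\K\subseteq\R$ \emph{good} if the proposition holds whenever all $w_j$ lie in $\K$.
We show that $\Q$ is good, and that goodness passes to finite extensions and to simple transcendental extensions.
This covers every finitely generated field.
In each step it suffices to treat nonsingular matrices.
Indeed, a matrix of rank $t$ has a nonsingular $t\times t$ submatrix, and the $i$th largest singular value of a submatrix is at most that of the matrix.

\medskip\noindent\emph{Rational numbers.}
After multiplication by a fixed integer, the matrix $X$ has integer entries and norm at most a constant $M\ge2$.
If $t$ of its singular values are below $\eta<1$, then $1\le|\det X|\le\eta^tM^n$.
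So $\eta=M^{-1/\gamma}$ gives $t\le\gamma n$.

\medskip\noindent\emph{Finite extensions.}
Let $\K$ be good, and let the entries of $\xi\in\R^g$ be a basis of an extension $\K'$ over $\K$.
The equation $M(w)\xi=w\xi$ defines a unital ring homomorphism $M:\K'\to\K^{g\times g}$.
Apply it to each entry of a nonsingular matrix $X=\sum_jw_jG_j$.
The result $\widehat X=\sum_jG_j\otimes M(w_j)$ is nonsingular.
It is a combination, with fixed coefficients in $\K$, of the integer matrices $G_j\otimes e_ue_v^\top$.
Since $\widehat X(y\otimes\xi)=Xy\otimes\xi$, it has at least as many singular values below $\eta$ as $X$ has.
Now use the goodness of $\K$ with $\gamma/g$ in place of $\gamma$.

\medskip\noindent\emph{Transcendental extensions.}
Let $\K$ be good and let $\theta\in\R$ be transcendental over $\K$.
We use sequences $(X_i)$ of square matrices, of arbitrary sizes $n_i$.
Call a sequence \emph{admissible} if it is a combination, with finitely many fixed coefficients in $\K$, of sequences of integer matrices of bounded norm.
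Call it \emph{tame} if, for every $\delta>0$, it is the sum of a sequence of bounded norm and a sequence of ranks at most $\delta n_i$.
Sums and products of tame sequences are tame, and so are their tensor products with identity matrices.
Since $\K$ is good, the singular value decomposition shows that the inverses of an admissible sequence of nonsingular matrices form a tame sequence.

We also need a completion of a square matrix $X$.
Choose a maximal nonsingular submatrix, and let $J$ be a $0$--$1$ matrix that matches the remaining rows bijectively with the remaining columns.
Then $\|J\|\le1$ and $\operatorname{rank}J=\dim\ker X$.
The Schur complement of the submatrix in $X$ is zero, so $X+J$ is nonsingular.
The matrix $(X+J)^{-1}J$ fixes $\ker X$ pointwise and has rank $\dim\ker X$.
Therefore
\begin{equation}\label{complete}
I=(X+J)^{-1}X+\Pi,\qquad\text{where the range of $\Pi$ is $\ker X$.}
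\end{equation}

Suppose that $\K(\theta)$ is not good.
After clearing denominators we obtain nonsingular matrices $\sum_{l=0}^t\theta^lX_{i,l}$, with $t$ fixed and each $(X_{i,l})_i$ admissible, in which a fixed positive fraction of the singular values tends to zero.
Consider the nonsingular map
\[
(y_0,\dots,y_t)\mapsto\Big(\sum_lX_{i,l}y_l,\ y_1-\theta y_0,\ \dots,\ y_t-\theta y_{t-1}\Big)
\]
and its action on vectors $(y,\theta y,\dots,\theta^ty)$.
This yields admissible sequences $(P_i)$ and $(Q_i)$ of some sizes $n_i$, a number $0<\sigma<1$, and subspaces $U_i$ of dimension at least $2\sigma n_i$, such that $X_i=P_i-\theta Q_i$ is nonsingular and
\begin{equation}\label{small}
\|X_i|_{U_i}\|\to0 .
\end{equation}
Fix an integer $N>5/\sigma^2$.

We first arrange that $Q_i$ is nonsingular.
The polynomial $\det(P_i-zQ_i)$ is nonzero and has degree at most $n_i$.
So for some $z_0\in\{1,\dots,N\}$ the kernel of $P_i-z_0Q_i$ has dimension at most $n_i/N$.
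Pass to a subsequence on which $z_0$ is constant, and let $J_i$ complete $P_i-z_0Q_i$.
The number $\theta'=1/(\theta-z_0)$ is transcendental over $\K$, and
\[
Q_i-\theta'(P_i-z_0Q_i+J_i)=-\theta'(X_i+J_i).
\]
We may therefore replace $(P_i,Q_i,\theta,U_i)$ by $(Q_i,\,P_i-z_0Q_i+J_i,\,\theta',\,U_i\cap\ker J_i)$.
Now $Q_i$ is nonsingular, $\dim U_i\ge\sigma n_i$, and \eqref{small} holds for the new $X_i=P_i-\theta Q_i$.
The sequences $Q_i^{-1}$ and $F_i=Q_i^{-1}P_i$ are tame.

Let $\Lambda_i$ be the set of eigenvalues of $F_i$ of algebraic multiplicity greater than $n_i/N$.
It has fewer than $N$ elements.
Pass to a subsequence on which $\Lambda_i\cap\Lambda_j$ is the same set $\Lambda$ for all $i\ne j$.
This is possible by induction on the size of the sets.
If some element lies in infinitely many of them, keep those sets and remove that element; otherwise choose pairwise disjoint sets.
Put
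\[
q(z)=\prod_{\lambda\in\Lambda}(z-\lambda)^N .
\]
This polynomial is real, and $q(\theta)\ne0$ because the elements of $\Lambda$ are algebraic over $\K$.

Write $\nu_i=n_in_{i+1}$, and consider the admissible sequence
\begin{align*}
R_i&=P_i\otimes Q_{i+1}-Q_i\otimes P_{i+1}\\
&=X_i\otimes Q_{i+1}-Q_i\otimes X_{i+1}
=(Q_i\otimes Q_{i+1})(F_i\otimes I-I\otimes F_{i+1}).
\end{align*}
By \eqref{small}, both $R_i$ and $X_i\otimes I$ tend to zero in norm on $U_i\otimes U_{i+1}$.
We claim that
\begin{equation}\label{rank}
\dim\big((q(F_i)\otimes I)\ker R_i\big)\le3\nu_i/N .
\end{equation}
Over $\mathbb C$, the kernel splits according to the pairs consisting of a Jordan block of $F_i$ and a Jordan block of $F_{i+1}$.
Blocks with different eigenvalues contribute nothing.
Blocks of sizes $a$ and $b$ with the same eigenvalue $\lambda$ contribute dimension $\min(a,b)$.
If $\lambda\notin\Lambda$, then $\lambda$ is missing from $\Lambda_i$ or from $\Lambda_{i+1}$, so the sum of $ab$ over all such pairs is at most $2\nu_i/N$.
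If $\lambda\in\Lambda$ and $a>N$, then $\min(a,b)\le ab/N$, so these pairs contribute at most $\nu_i/N$.
If $\lambda\in\Lambda$ and $a\le N$, then $q(F_i)$ vanishes on the block.
This proves \eqref{rank}.

Write $q(z)-q(\theta)=\tilde q(z)(z-\theta)$, and apply \eqref{complete} to $R_i$, with completion $J_i'$ and remainder $\Pi_i$.
Since $F_i-\theta I=Q_i^{-1}X_i$, we obtain
\[
q(\theta)I=(q(F_i)\otimes I)(R_i+J_i')^{-1}R_i-(\tilde q(F_i)Q_i^{-1}\otimes I)(X_i\otimes I)+(q(F_i)\otimes I)\Pi_i .
\]
The factors in front of $R_i$ and $X_i\otimes I$ are tame.
Split each into a bounded part and a part of rank at most $\nu_i/N$.
Together with \eqref{rank} this gives
\[
q(\theta)I=Y_iR_i+Z_i(X_i\otimes I)+\Gamma_i,
\]
where $Y_i$ and $Z_i$ have bounded norm and $\operatorname{rank}\Gamma_i\le5\nu_i/N<\sigma^2\nu_i$.
Hence $U_i\otimes U_{i+1}$ contains a unit vector in $\ker\Gamma_i$.
Applying the identity to this vector and letting $i\to\infty$ gives $q(\theta)=0$, a contradiction.
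\end{proof}

\subsection{From eigenvalues to nodes}\label{nodes}

We use the restricted invertibility theorem of Bourgain and Tzafriri \cite{BT}, in the form proved by Spielman and Srivastava \cite{SS}.
For a nonzero $p\times p$ matrix $P$ with Frobenius norm $\|P\|_F$, and for $0<\kappa<1$, there is a set of at least $\lfloor\kappa^2\|P\|_F^2/\|P\|^2\rfloor$ coordinates such that
\[
\|Py\|\ge(1-\kappa)\,p^{-1/2}\,\|P\|_F\,\|y\|
\]
for all $y$ supported on that set.

\begin{lemma}\label{select}
Let $|S|=p$, let $0\le b<p$ be an integer, and let $0<\eta\le1$.
Suppose that the output Gramian $W$ of $D$ and $S$ at time $T$ has at most $b/2$ eigenvalues below $\eta$.
Then there is a set $R\subseteq S$ of $b$ nodes such that, for every partition of $R$ into $R_1$ and $R_2$,
\[
E_T(D\cup R_1,\ S\setminus R_2)\le\frac{640}{\eta}\Big(\frac{p}{b+1}\Big)^2 .
\]
\end{lemma}

\begin{proof}
The case $b=0$ is immediate, so let $b\ge1$.
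Let $P$ be the spectral projection of $W$ for the eigenvalues that are at least $\eta$.
Its rank $t$ is at least $p-b/2$, and $W\succeq\eta P$.
Apply restricted invertibility with $\kappa^2=(p-b)/t$.
This gives a set $R$ of $b$ coordinates such that every $y$ vanishing on $R$ satisfies
\[
\|Py\|\ge\frac{\sqrt t-\sqrt{p-b}}{\sqrt p}\,\|y\|\ge\sigma\|y\|,\qquad\sigma=\frac b{4p}.
\]
For an arbitrary $y$, apply this to $y-\Pi_Ry$.
We get $\sigma\|y\|\le\|Py\|+2\|\Pi_Ry\|$, and so $P+\Pi_R\succeq(\sigma^2/5)I$.
Since $b\ge(b+1)/2$,
\[
W+\Pi_R\succeq\frac{\eta}{320}\Big(\frac{b+1}p\Big)^2I .
\]
The output Gramian of $D\cup R_1$ and $S$ dominates both $W$ and $\Pi_{R_1}$, and hence their mean.
Restriction to $S\setminus R_2$ completes the proof.
\end{proof}

\section{Energy scaling}\label{scaling}

\subsection{Energy for real weights}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $p=|S|$.
If $p\le\eps n$, we drive every target, and the energy is at most $1$.
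So assume $p>\eps n$.
Take $T$ and $D_1$ from Lemma~\ref{hubs}.
Then $K=B_S^\top\mathcal C_T(D_1)$ has rank $p$.

Put $\gamma=\eps/18$ and $s=4dT/\gamma$, and let $K_s$ be defined like $K$ with $A_s$ in place of $A$.
By \eqref{trunc}, $A-A_s$ has rank at most $2|H(s)|\le\gamma n/T$.
The identity
\[
A^\tau-A_s^\tau=\sum_{i<\tau}A^i(A-A_s)A_s^{\tau-1-i}
\]
places all columns of $K-K_s$ in the sum of the ranges of $B_S^\top A^i(A-A_s)$, $i<T$.
Hence $K-K_s$ has rank at most $\gamma n$, and the kernel of $K_sK_s^\top$ has dimension at most $\gamma n$.

The matrix $K_sK_s^\top$ is a combination of the monomials in $w_1,\dots,w_k$ of degree at most $2T$.
The coefficients are integer matrices of norm at most $T(ks)^{2T}$.
Proposition~\ref{few} gives a number $0<\eta\le1$, depending only on the $w_j$, $d$ and $\eps$, such that $K_sK_s^\top$ has at most $\gamma n$ eigenvalues in $(0,\eta)$.
Thus $\|K_s^\top y\|^2\ge\eta\|y\|^2$ on a subspace of codimension at most $2\gamma n$.
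Intersect this subspace with the kernel of $(K-K_s)^\top$.
By the min--max principle, $W=KK^\top$ has at most $3\gamma n=\eps n/6$ eigenvalues below $\eta$.

The number of these eigenvalues is an integer, so it is at most $b/2$ for $b=\lfloor\eps n/3\rfloor<p$.
Apply Lemma~\ref{select} with $R_1=R$, and put $D'=D_1\cup R$.
Then $|D'\setminus D|\le\eps n$ and $E_T(D',S)\le640\,\eta^{-1}(3/\eps)^2$.
\end{proof}

\subsection{Energy for integer weights}

\begin{lemma}\label{quant}
Let $A$ satisfy \eqref{integer}, let $D$ control a set $S$ of $p$ targets in $T$ steps, and let $0\le b<p$ be an integer.
There is a set $R\subseteq S$ of $b$ nodes such that, for every partition of $R$ into $R_1$ and $R_2$,
\[
\log E_T(D\cup R_1,\ S\setminus R_2)\le CTp/(b+1).
\]
\end{lemma}

\begin{proof}
Let $K_A=B_S^\top\mathcal C_T(D)$, and define $K_G$ in the same way with $G$ in place of $A$.
Expanding $G^\tau=\beta^{-\tau}(A-\alpha I)^\tau$ gives $K_G=K_A(M\otimes I)$, where $M$ is a nonsingular triangular $T\times T$ matrix with $\|M\|^2\le e^{CT}$.
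Hence $W\succeq e^{-CT}K_GK_G^\top$.

The matrix $K_GK_G^\top$ is positive definite, has integer entries and has norm at most $e^{CT}$.
Its determinant is at least $1$.
So its $j$th smallest eigenvalue $\mu_j$ satisfies $\mu_j^{\,j}\,e^{CTp}\ge1$.
Take $j=\lfloor b/2\rfloor+1\ge(b+1)/2$.
After enlarging $C$, we see that $W$ has at most $b/2$ eigenvalues below $\eta=\exp(-CTp/(b+1))$.
Lemma~\ref{select} gives the result, since its remaining factor is at most $\exp(Cp/(b+1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{law}]
Put $L=\lceil2p/(\delta m)\rceil$ and $T=(\Delta+1)L$.
Start with $m$ drivers that attain $r(m)$, and add $j$ nodes greedily to obtain an $L$-saturated set $D_1$.
By Lemma~\ref{index} and \eqref{greedy}, the dimension $f$ of $V_T(D_1)$ is at least $\max\{r(m),jL\}$.
Choose $f$ independent columns of $\mathcal C_T(D_1)$, and let $D$ consist of the $m$ drivers that supply the most of them.
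Then $p'=\dim V_T(D)\ge fm/(m+j)$, so
\[
\frac1{p'}\le\frac1f+\frac j{fm}\le\frac1{r(m)}+\frac1{mL}\le\frac{1-\delta/2}{p}.
\]
Choose $p'$ independent rows of $\mathcal C_T(D)$.
They index a target set that $D$ controls in $T$ steps.
Apply Lemma~\ref{quant} to this set with $b=p'-p\ge\delta p'/2$ and $R_2=R$.
The remaining $p$ targets satisfy $\log E_T(D,S)\le2CT/\delta$, which is the required upper bound.

For the lower bound, let $|D|\le m$ and $|S|=p$, and put $t=\lceil p/m\rceil-1$.
Since $mt<p$, some unit vector $y$ supported on $S$ is orthogonal to the columns of $A^\tau B_D$ for all $\tau<t$.
At every control time, therefore,
\[
\lambda_{\min}(W)\le\sum_{\tau\ge t}\|B_D^\top(A^\top)^\tau y\|^2\le\frac{\rho^{2t}}{1-\rho^2}\le\frac{\rho^{2p/m-2}}{1-\rho^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{saving}\textup{(a)}]
Put $L=\lfloor2n/(a+1)\rfloor+1$ and $T=(\Delta+1)L$.
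By \eqref{greedy}, making $D$ $L$-saturated takes fewer than $(a+1)/2$ nodes, and so at most $\lfloor a/2\rfloor$.
By Lemma~\ref{index}, the enlarged set controls $S$ in $T$ steps.
Apply Lemma~\ref{quant} with $b+\lceil a/2\rceil$ in place of $b$.
Drive $\lceil a/2\rceil$ nodes of $R$ and remove the other $b$ from the targets.
This gives the stated bound, and \eqref{upper} is the case $p=n$, $a=m-1$.
\end{proof}

\subsection{Trees that attain the bound}\label{trees}

We prove Theorem~\ref{saving}(b).
One part of the tree produces eigenvalues exponentially close to $1$.
Another part damps the corresponding eigenvectors by that exponentially small factor at every node.
Raising an exponentially small number to a high power is the device behind Mignotte's polynomials with close roots; see \cite{Abrams} for its use with integer matrices.

\subsubsection{Construction}

The tree consists of a path, called the spine, with short paths attached to it.
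A spine node has type $\mathsf o$ if nothing is attached, type $\mathsf f$ if one leaf is attached, and type $\mathsf g$ if a path of two nodes is attached by one end.
A word in these letters describes a tree of maximum degree at most three.

Suppose that $Gx=zx$, and let $x_1,x_2,\dots$ be the values on the spine, with the value zero beyond its ends.
Eliminating the attached nodes gives
\begin{equation}\label{rec}
x_{i+1}+x_{i-1}=c_i(z)x_i,\qquad
c_{\mathsf o}=z,\quad c_{\mathsf f}=z-\frac1z,\quad c_{\mathsf g}=z-\frac z{z^2-1},
\end{equation}
where $c_i$ is determined by the type of node $i$, provided that its denominator is nonzero.
At $z=1$, the types $\mathsf o$ and $\mathsf f$ map $(x_i,x_{i-1})^\top$ to $(x_{i+1},x_i)^\top$ by
\[
O=\begin{pmatrix}1&-1\\1&0\end{pmatrix},\qquad F=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad O^3=F^2=-I .
\]
For integers $s\ge6$ and $\ell\ge1$, put $h=2\ell s$ and define
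\[
\text{the \emph{chamber} }\ \omega=(\mathsf f\,\mathsf o^2\,\mathsf f\,\mathsf o^4)^s(\mathsf o^2\,\mathsf f\,\mathsf o^4\,\mathsf f)^s,
\qquad\text{the \emph{block} }\ \mathsf g^h(\omega\,\mathsf g^2)^\ell\,\mathsf g^h .
\]
A block has $6h+\ell(20s+6)\le38\ell s$ nodes.
Given $n$, $m$ and $b$, take
\[
\ell=\Big\lceil\frac{b+1}m\Big\rceil,\qquad s=\Big\lfloor\frac n{76m\ell}\Big\rfloor .
\]
Then $b+1\le m\ell\le m+b\le cn$, so $s$ is as large as we wish when $c$ is small.
Join $2m$ blocks along the spine.
Then put nodes of type $\mathsf o$ in front until the tree has $n$ nodes.

The two repeated subwords of $\omega$ have transfer matrices
\[
M=O^4FO^2F=-\begin{pmatrix}2&1\\1&1\end{pmatrix}\qquad\text{and}\qquad FO^4FO^2=M^{-1}.
\]
Consequently the solution of \eqref{rec} on a chamber with $z=1$, $x_0=0$ and $x_1=1$ satisfies
\begin{equation}\label{chamber}
|x_{8s+1}|\ge2^s,\qquad x_{16s}=0,\qquad x_{16s+1}=1 .
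\end{equation}
The spine of the chamber has $16s$ nodes, so the last equality shows that $1$ is not an eigenvalue of the chamber.

\subsubsection{Controllability from one node}

We first show that a tree made of one or more blocks has none of the eigenvalues $0$, $1$ and $-1$.
Its spine nodes of types other than $\mathsf f$ occur in runs of even length.
So the tree has a perfect matching, and its adjacency matrix has determinant $\pm1$.

If $Gx=x$, the equations on an attached path of two nodes force $x$ to vanish at the spine node that carries it.
Thus $x$ vanishes at all spine nodes of type $\mathsf g$.
On each chamber it then satisfies the eigenvalue equation of that chamber, so it vanishes there.
The equations at the nodes of type $\mathsf g$ now show that it vanishes on their attached paths as well.
Hence $1$ is not an eigenvalue, and neither is $-1$, since a tree is bipartite.

Now let $x$ satisfy $Gx=zx$ on the full tree and vanish at the first spine node.
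The equations along the added nodes of type $\mathsf o$ show that $x$ vanishes on all of them and at the first spine node of the first block.
Its restriction to the $2m$ blocks therefore satisfies the eigenvalue equation of the tree made of these blocks.
This restriction is zero, by the preceding paragraphs if $z\in\{0,\pm1\}$ and by \eqref{rec} otherwise.
The symmetric matrices $A$ and $G$ have the same eigenvectors.
By the Popov--Belevitch--Hautus test, the first spine node controls the entire network.

\subsubsection{Lower bound on the energy}

Let $G_0$ be the adjacency matrix of one block.
For each chamber, take the vector in \eqref{chamber}, give each leaf the value of its neighbour, and extend it by zero outside the chamber.
Its norm is at least $2^s$.
Its image under $G_0-I$ is $1$ at the spine node just before the chamber, $-1$ at the last spine node of the chamber, and zero elsewhere.
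These $\ell$ vectors have disjoint supports, and so do their images.
By the min--max principle for $(G_0-I)^2$, the matrix $G_0$ has $\ell$ orthonormal eigenvectors whose eigenvalues satisfy
\[
0<|z-1|\le2^{1-s}.
\]
Since $s\ge6$, such an eigenvalue has
\[
|c_{\mathsf g}(z)|-1=\frac{|z|\,|z^2-2|}{|z+1|\,|z-1|}-1\ge2^{s-3}.
\]
Start at either end of the spine of the block, where $x_0=0$.
Induction in \eqref{rec} gives $|x_{i+1}|\ge2^{s-3}|x_i|$ for $1\le i\le h$.
So at both ends of the spine, each of the $\ell$ unit eigenvectors has modulus at most $2^{-(s-3)h}\le2^{-\ell s^2}$.

Let $D$ be any set of at most $m$ drivers, and choose $m$ blocks that contain none of them.
Extend the selected eigenvectors of these blocks by zero, and use them as the $m\ell$ orthonormal columns of a matrix $X$.
Then $B_D^\top X=0$ and
\begin{equation}\label{quasi}
AX=XZ+\beta Y,\qquad\|Y\|\le\sqrt{2\ell}\;2^{-\ell s^2},
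\end{equation}
where $Z$ is diagonal with entries $\alpha+\beta z$.
For the bound on $Y$, note that its columns from one block are supported on the at most two spine nodes adjacent to that block, and that different blocks have different adjacent nodes.

Both $A$ and $Z$ have norm at most $\rho=|\alpha|+3|\beta|<1$.
Iterating \eqref{quasi} gives
\[
\|B_D^\top A^\tau X\|\le\|A^\tau X-XZ^\tau\|\le\tau\rho^{\tau-1}\|Y\|.
\]
Let $S$ be any set of $n-b$ targets.
Since $m\ell>b$, the range of $X$ contains a unit vector $y$ supported on $S$.
At every control time,
\[
\lambda_{\min}(W)\le\sum_{\tau\ge0}\|B_D^\top A^\tau y\|^2\le C\ell\,4^{-\ell s^2}\le e^{-\ell s^2},
\]
where the last step holds once $s$ exceeds a constant.
Finally, $s\ge n/(152m\ell)$ and $m\ell\le m+b$ give
\[
\ell s^2\ge\frac{n^2}{152^2\,m(m+b)} .
\]
This proves \eqref{lower}.\qed

\subsection{Energy in continuous time}\label{cont}

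For $\dot x=Ax+B_Du$ with final time $t_f$, the worst-case energy is the reciprocal of the least value of $\|f\|^2_{L^2[0,t_f]}$, where $f(t)=B_D^\top e^{tA^\top}y$ and $y$ is a unit vector supported on $S$.

\begin{lemma}\label{continuous}
Suppose that $\|A\|\le M$ and $E_T(D,S)\le E$, where $M,E\ge1$.
There is a constant $C$, depending only on $M$, such that the continuous-time energy is at most $\exp(C(T+\log E))$ at some time $t_f\le C(T+\log E)$.
\end{lemma}

\begin{proof}
The assumption gives $\sum_{j<T}\|f^{(j)}(0)\|^2\ge1/E$.
Put $\kappa=1/(100M)$ and $t_f=\kappa N$ for an integer $N\ge T$.
On $[0,1]$, the function $f(t_fx)$ differs by at most $2(e/100)^N$ from
\[
P(x)=\sum_{j<N}f^{(j)}(0)\frac{(t_fx)^j}{j!}.
\]
The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ has coefficients of modulus at most $\sqrt{2l+1}\,8^l$.
Expanding $P$ in these polynomials shows that each of its coefficients has norm at most $16^N\|P\|_{L^2[0,1]}$.
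Also $t_f^j/j!\ge\kappa^T$ for $j<T$, and $16e/100<1/2$.
Hence
\[
E^{-1/2}\le\sqrt T\,\kappa^{-T}\big(16^N\kappa^{-1/2}\|f\|_{L^2[0,t_f]}+2^{1-N}\big).
\]
Choose $N\le C(T+\log E)$ so that the last term contributes at most half of the left side.
The resulting lower bound on $\|f\|_{L^2[0,t_f]}$ proves the lemma.
\end{proof}

The matrices \eqref{integer} have bounded norm, and in Theorems~\ref{law} and \ref{saving}(a) the time $T$ is at most a constant times the bound on $\log E_T$.
So these energy bounds hold in continuous time with a different constant.
For the trees, let $\sigma=-(\alpha+3|\beta|)>0$.
Variation of constants in \eqref{quasi} gives $\|B_D^\top e^{tA}X\|\le|\beta|\,te^{-\sigma t}\|Y\|$.
Integrating the square over $t\ge0$ yields \eqref{lower} as before.

\end{document}
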